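# When Does Primal Attainment Close the Duality Gap? Sharp Bounds on the Number of Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a convex program with lower semicontinuous data on a Banach space, which is solvable for every linear perturbation of the objective and every consistent right-hand side. Must its duality gap vanish? In each infinite-dimensional Banach space we show that the answer is positive for the Lagrangian dual exactly when the index set is finite. For the modified dual of Goberna, López and Volle it is positive exactly when the index set is countable. For more regular constraints the sharp bounds are cardinal invariants of the continuum: fewer than $\mathfrak p$ continuous constraints on separable spaces, fewer than $\mathfrak b$ weakly sequentially continuous constraints on reflexive spaces, and fewer than $\operatorname{non}(\mathcal M)$ continuous affine constraints on spaces with the weak Banach–Saks property. For $\aleph_1$ constraints of any of these three kinds the question is undecidable in ZFC. Below the last two bounds, solvability forces some Lagrangian to be weakly inf-locally compact.

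*Keywords:* Convex infinite programming, minsup duality, Clark–Duffin theorem, cardinal invariants

*Mathematics Subject Classification:* 90C25, 90C48, 49N15, 03E17

## 1. Introduction

Let $X$ be a real locally convex Hausdorff space, $C\subset X$ a closed convex set and $T$ a non-empty set. Let $f$ and $f_t$, $t\in T$, belong to the class $\Gamma(X)$ of proper lower semicontinuous (lsc) convex functions. By a *program* we mean a problem

$$(P)\qquad \text{Minimize } f(x)\quad\text{subject to } f_t(x)\le 0,\ t\in T,\quad x\in C,$$

with such data and with $\inf(P)<+\infty$. For $\mu\in\mathbb R^T$ put

$$F(\mu):=\{x\in C: f_t(x)\le\mu_t,\ t\in T\},$$

and let $M:=\bigcap_{t\in T}\operatorname{dom}f_t$. Given a finitely supported multiplier $\lambda\in\mathbb R_+^{(T)}$, write $L_\lambda:=f+i_C+\sum_{\lambda_t>0}\lambda_tf_t$, where $i_C$ is the indicator function of $C$. Goberna, López and Volle [9] study three duals of $(P)$, whose values are

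$$\sup(\Delta)=\sup_{\lambda\ne0}\inf_X L_\lambda,\qquad \sup(D)=\sup_{\lambda}\inf_X L_\lambda,\qquad \sup(D_0)=\sup_{\lambda}\inf_M L_\lambda .$$

One has $\sup(\Delta)\le\sup(D)\le\sup(D_0)\le\inf(P)$. The Lagrangian dual $(D)$ and the modified dual $(D_0)$ coincide when the constraints are real-valued.

According to [9, Theorem 4.7 and Lemma 4.12], $\min(P)=\sup(\Delta)\in\mathbb R$ provided that

$$L_\lambda\text{ is weakly inf-locally compact for some }\lambda\neq0 \tag{L}$$

and that the recession cone

$$R:=[f_\infty\le0]\cap C_\infty\cap\bigcap_{t\in T}[(f_t)_\infty\le0]$$

is a linear subspace. This extends the Clark–Duffin theorem [6], by which a convex program in $\mathbb R^n$ with a bounded feasible set has no duality gap. See [7, 11] for other extensions and [4] for a later development of (L).

In [9], primal attainment and the absence of a gap both follow from the compactness of a Lagrangian. We ask whether the first already implies the second, when it is stable in the following sense:

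**(A)** For every $\mu\in\mathbb R^T$ with $F(\mu)\cap\operatorname{dom}f\neq\emptyset$ and every $x^*\in X^*$, the function $f-x^*$ attains its infimum on $F(\mu)$.

In a Banach space, the theorem of Saint Raymond recalled in [9, Section 2] shows that (A) implies

**(K)** $F(\mu)\cap[f\le r]$ is weakly compact for all $\mu\in\mathbb R^T$ and $r\in\mathbb R$.

In $\mathbb R^n$, condition (K) just says that $R=\{0\}$, and there is no gap, whatever $T$ is. In infinite dimensions the answer depends on the cardinality of $T$. Our main result, Theorem 5.7, says that (A) implies minsup duality throughout each class below if and only if $T$ satisfies the bound in the last column. The same holds for (K).

| Banach spaces | Constraints | Dual | Exact bound |
|---|---|---|---|
| any fixed infinite-dimensional one | lsc | $(D)$ | $T$ finite |
| any fixed infinite-dimensional one | lsc | $(D_0)$ | $T$ countable |
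| separable | real-valued, continuous | $(D)$ | $\lvert T\rvert<\mathfrak p$ |
| reflexive | real-valued, weakly sequentially continuous | $(D)$ | $\lvert T\rvert<\mathfrak b$ |
| weak Banach–Saks | continuous, affine | $(D)$ | $\lvert T\rvert<\operatorname{non}(\mathcal M)$ |

In the second and third rows, minsup duality can hold although (L) fails. In the other three we show that (K) is equivalent to (L) together with $R=\{0\}$, so that the compactness assumption of [9] becomes a necessary condition.

The positive half of the second row is elementary. It uses Duffin's idea of feasible sequences [5] and is in the spirit of the closedness criteria of [17] and [9, Section 5]. The sharp bounds appear to be new. The closest earlier work on such cardinalities concerns the uniform boundedness principle, which corresponds to (K) for symmetric linear systems on a whole reflexive space. Saxon and Sánchez Ruiz [15] identified $\mathfrak b$ as the least dimension of an infinite-dimensional metrizable barrelled space. Brian and Stuart [3] and Sobota [16] obtained bounds for normed spaces, the upper one being $\operatorname{non}(\mathcal M)$. The diagonalization with $\mathfrak b$ in Theorem 4.3 and the category argument in Example 5.6 are of the kind used in that literature. Here the constraints may be nonlinear, and the sequences we construct must stay in a prescribed convex set.

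Section 2 gathers the tools. Section 3 proves minsup duality without (L), and Section 4 derives (L) from (K). Section 5 shows that none of the bounds can be improved.

## 2. Notation and preliminary results

We write $\mathbb N=\{1,2,\dots\}$, and "almost all" means all but finitely many. A function is *weakly inf-locally compact* if its sublevel sets $[\,\cdot\le r]$ are locally compact in the weak topology. The cone $R$ is the recession cone of each non-empty set $F(\mu)\cap[f\le r]$.

We use three cardinals, for which we refer to [2].

- $\mathfrak p$ is the least size of a family $\mathcal A$ of subsets of $\mathbb N$ whose finite intersections are infinite, but for which no infinite set $I$ has $I\setminus A$ finite for every $A\in\mathcal A$.
- $\mathfrak b$ is the least size of a family $(g_t)\subset\mathbb N^{\mathbb N}$ for which no single $g$ satisfies, for each $t$, $g(n)\ge g_t(n)$ for almost all $n$.
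- $\operatorname{non}(\mathcal M)$ is the least size of a non-meager subset of $\mathbb R$, or equivalently of any non-empty Polish space without isolated points.

One has $\aleph_1\le\mathfrak p\le\mathfrak b\le\operatorname{non}(\mathcal M)\le2^{\aleph_0}$, and each inequality is consistently strict. Martin's axiom implies $\mathfrak p=2^{\aleph_0}$. We need the following known results.

**(F1)** (Bartoszyński [1]; see [2, Section 5].) Given fewer than $\operatorname{non}(\mathcal M)$ functions from a countably infinite set to $\mathbb N$, there is a function that agrees with each of them at only finitely many points.

**(F2)** (Simon; see [2, Section 9].) There is a proper filter on $\mathbb N$, containing the cofinite sets and having a base of size $\mathfrak b$, which is not feeble. That is, for every partition of $\mathbb N$ into finite intervals, some member of the filter is disjoint from infinitely many of the intervals.

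**(F3)** (Saint Raymond [14, Theorem 2.4].) If $X$ is a Banach space, $g\in\Gamma(X)$, and $g-x^*$ attains its infimum for every $x^*\in X^*$, then the sublevel sets of $g$ are weakly compact.

**(F4)** (Eberlein–Šmulian; see [8].) In a Banach space, every point in the weak closure of a relatively weakly compact set is the weak limit of a sequence from that set.

**(F5)** (Mercourakis [13]; see [12, Theorem 2.4].) Let $X$ have the weak Banach–Saks property: every weakly convergent sequence has a subsequence whose arithmetic means converge in norm. Then each weakly null sequence has a subsequence $(x_k)$ for which there is $h\in\mathbb N$ with
$$\big|\{k:|x^*(x_k)|\ge1\}\big|\le h\quad\text{whenever }\|x^*\|\le1 .$$

Hilbert spaces, $c_0$ and $L^p[0,1]$, $1\le p<\infty$, have the weak Banach–Saks property. The next lemma is a standard consequence of (F1).

**Lemma 2.1.** *Let $|T|<\operatorname{non}(\mathcal M)$ and $h\in\mathbb N^{\mathbb N}$. Let the sets $S_t(n)\subset\mathbb N$ have at most $h(n)$ elements. Then there is $g\in\mathbb N^{\mathbb N}$ such that, for each $t\in T$, $g(n)\notin S_t(n)$ for almost all $n$.*

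*Proof.* Write $S_t(n)\subset\{s_{t,n,1},\dots,s_{t,n,h(n)}\}$ and fix bijections $\pi_n=(\pi_{n,i})_{i\le h(n)}:\mathbb N\to\mathbb N^{h(n)}$. On the set of pairs $(n,i)$ with $i\le h(n)$, define $\varphi_t(n,i):=\pi_{n,i}(s_{t,n,i})$. Let $\gamma$ be given by (F1), and put
$$g(n):=\pi_n^{-1}\big(\gamma(n,1),\dots,\gamma(n,h(n))\big).$$
If $g(n)=s_{t,n,i}$, then $\gamma(n,i)=\varphi_t(n,i)$. For fixed $t$ this happens only finitely often. □

**Lemma 2.2.** *If $X$ is a Banach space, (A) implies (K). In any $X$, (K) implies that $R=\{0\}$, that $\inf(P)$ is finite and attained, and that*

$$\text{a subset of }C\text{ on which }f\text{ and each }f_t\text{ are bounded above is relatively weakly compact.}\tag{1}$$

*Proof.* For the first assertion, apply (F3) to $f+i_{F(\mu)}$ whenever this function is proper. Now assume (K). For large $r$, the set $F(0)\cap[f\le r]$ is non-empty and weakly compact. It contains no half-line, and the weakly lsc function $f$ attains its minimum on it. Finally, a non-empty set as in (1) lies in $F(\mu)\cap[f\le r]$, where $\mu_t$ and $r$ are the suprema of $f_t$ and $f$ on that set. □

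We also need the classical separation argument, in the following form.

**Lemma 2.3.** *Let $\alpha\in\mathbb R$ with $\alpha>\sup(D_0)$, let $J\subset T$ be finite, and let $\varepsilon>0$. Then some $x\in C\cap M$ satisfies $f(x)<\alpha$ and $f_t(x)<\varepsilon$ for $t\in J$.*

*Proof.* Put $G:=C\cap M\cap\operatorname{dom}f$. The set of $(r,\mu)\in\mathbb R\times\mathbb R^J$ such that $f(x)<r$ and $f_t(x)<\mu_t$, $t\in J$, for some $x\in G$ is non-empty, open and convex. If it omits $(\alpha,\varepsilon,\dots,\varepsilon)$, separation gives a non-zero $(\gamma,\lambda)\in\mathbb R_+\times\mathbb R_+^J$ with
$$\gamma(f(x)-\alpha)+\sum_{t\in J}\lambda_t(f_t(x)-\varepsilon)\ge0,\qquad x\in G.$$
Evaluating at a point of $F(0)\cap\operatorname{dom}f$ shows that $\gamma>0$. Hence $\inf_ML_{\lambda/\gamma}\ge\alpha$, a contradiction. □

## 3. Minsup duality without inf-local compactness

Lemma 2.3 provides an asymptotically feasible net. Under (K), it suffices to replace this net by a sequence.

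**Lemma 3.1.** *Assume (K). Let $(x_n)\subset C\cap M$ satisfy $f(x_n)\le\alpha$ for all $n$ and $\limsup_nf_t(x_n)\le0$ for all $t$. Then $\min(P)\le\alpha$.*

*Proof.* Since $x_n\in M$ for every $n$, each $f_t$ is bounded above on the whole sequence. By (1), the sequence has a weak cluster point $\bar x$. The sets $C$, $[f\le\alpha]$ and $[f_t\le\varepsilon]$, $\varepsilon>0$, are weakly closed, and each contains a tail of the sequence. Thus $\bar x\in F(0)$ and $f(\bar x)\le\alpha$. □

**Theorem 3.2.** *Assume (K) and one of the following conditions:*

(i) *$T$ is countable;*

(ii) *$X$ is separable and metrizable, the $f_t$ are real-valued and continuous, and $|T|<\mathfrak p$.*

*Then $\min(P)=\sup(D_0)\in\mathbb R$.*

*Proof.* Fix a real $\alpha>\sup(D_0)$. By Lemma 2.2 and weak duality, it suffices to construct a sequence as in Lemma 3.1.

(i) Write $T$ as an increasing union of finite sets $J_n$, and apply Lemma 2.3 with $J=J_n$ and $\varepsilon=1/n$.

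(ii) Let $(q_k)$ list a countable dense subset of $C\cap[f\le\alpha]$, each point being listed infinitely often. Put
$$A_{t,m}:=\{k: f_t(q_k)<1/m\},\qquad t\in T,\ m\in\mathbb N.$$
By Lemma 2.3 and continuity, finitely many inequalities $f_t<1/m$ always define a non-empty relatively open subset of $C\cap[f\le\alpha]$. So the finite intersections of the sets $A_{t,m}$ are infinite. As there are fewer than $\mathfrak p$ of these sets, there are $k_1<k_2<\cdots$ such that each $A_{t,m}$ contains almost all $k_n$. Take $x_n:=q_{k_n}$. □

**Example 3.3.** Theorem 3.2 applies to programs for which (L) fails. Let $X=C=c_0$, let $f$ be any real-valued continuous convex function, and put
$$f_m(x):=\sum_{k\ge1}(mx_k)^{2k}-b_m,\qquad m\in\mathbb N,$$
with $b_m\ge0$. These series converge locally uniformly on $c_0$, so the $f_m$ are continuous and convex.

On a non-empty $F(\mu)$ we have $|x_k|\le(\mu_m+b_m)^{1/2k}/m$ for all $m$ and $k$. Hence $\sup_{F(\mu)}|x_k|$ is finite and tends to $0$ as $k\to\infty$, and $F(\mu)$ is norm compact. Thus $\min(P)=\sup(D)$.

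On the other hand, each $L_\lambda$ is continuous, so one of its sublevel sets contains a ball around $0$. If that sublevel set were weakly locally compact, a closed subspace of $c_0$ of finite codimension would have a weakly compact unit ball. This is impossible.

## 4. Necessity of inf-local compactness

In this section $X$ is a Banach space. After a translation we assume that $0\in F(0)\cap\operatorname{dom}f$. For non-empty finite $J\subset T$, put
$$Q:=C\cap[f\le f(0)+1],\qquad Q_J:=Q\cap\bigcap_{t\in J}[f_t\le1].$$
These are closed convex sets containing $0$.

**Lemma 4.1.** *If some $Q_J$ is weakly compact, then (L) holds.*

*Proof.* Let $(\varphi_i)$ be the finite family formed by $f+i_C-f(0)$ and the $f_t$, $t\in J$, and let $\varphi:=\max_i\varphi_i$. Then $\varphi(0)=0$ and $[\varphi\le1]=Q_J$. By convexity, $[\varphi\le s]\subset sQ_J$ for $s\ge1$. So all sublevel sets of $\varphi$ are weakly compact.

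Let $\lambda$ be the characteristic function of $J$, so that $L_\lambda=f(0)+\sum_i\varphi_i$. Choose continuous affine minorants $a_i$ of the $\varphi_i$. Given $\bar x\in[L_\lambda\le r]$, the set
$$V:=\bigcap_i\{x:a_i(x)\ge a_i(\bar x)-1\}$$
is a weakly closed weak neighborhood of $\bar x$. Each $\varphi_i$ is bounded below on $V$, and is therefore bounded above on $V\cap[L_\lambda\le r]$. This weakly closed set lies in a sublevel set of $\varphi$, so it is weakly compact. □

**Lemma 4.2.** *Assume that (K) holds, that each $f_t$ is bounded above on bounded sets, and that no $Q_J$ is weakly compact. Then, for each $n\in\mathbb N$, the set $Q$ contains a weakly null sequence $(x_{n,k})_k$ with $\|x_{n,k}\|=n$ for all $k$.*

*Proof.* By (1), bounded subsets of $Q$ are relatively weakly compact. Hence every $Q_J$ is unbounded.

Fix $n$. For each $J$ and each integer $m\ge n$, choose $y_{J,m}\in Q_J$ of norm $m$, and put $z_{J,m}:=(n/m)y_{J,m}\in Q$. Order the pairs $(J,m)$ by inclusion and size, and let $z$ be a weak cluster point of this bounded net.

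Given $s\ge0$ and $t\in T$, we have $sz_{J,m}\in Q\cap[f_t\le1]$ as soon as $t\in J$ and $m\ge sn$. Therefore $sz\in Q\cap[f_t\le1]$. So $f$ and all the $f_t$ are bounded above on $\mathbb R_+z\subset C$, and (1) forces $z=0$.

Thus $0$ lies in the weak closure of the relatively weakly compact set $\{x\in Q:\|x\|=n\}$, and (F4) applies. □

**Theorem 4.3.** *Let $X$ be a Banach space, and assume one of the following conditions:*

(i) *$T$ is finite;*

(ii) *$|T|<\mathfrak b$, and each $f_t$ is real-valued, weakly sequentially continuous and bounded above on bounded sets;*

(iii) *$|T|<\operatorname{non}(\mathcal M)$, each $f_t$ is continuous and affine, and $X$ has the weak Banach–Saks property.*

*Then (K) holds if and only if (L) holds and $R=\{0\}$. In that case*
$$\min(P)=\sup(D_0)=\sup(D)=\sup(\Delta)\in\mathbb R .$$

*Proof.* Assume (K). Lemma 2.2 gives $R=\{0\}$. By Lemma 4.1, it suffices to find a weakly compact $Q_J$. In case (i), take $J=T$.

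In the other two cases, suppose that no $Q_J$ is weakly compact, and take $(x_{n,k})$ from Lemma 4.2. We shall find $g\in\mathbb N^{\mathbb N}$ such that
$$\sup_nf_t(x_{n,g(n)})<+\infty\quad\text{for every }t\in T.\tag{2}$$
This contradicts (1), since $x_{n,g(n)}\in Q$ and $\|x_{n,g(n)}\|=n$.

In case (ii), $\lim_kf_t(x_{n,k})=f_t(0)\le0$. Choose $g_t(n)$ such that $f_t(x_{n,k})\le1$ for all $k\ge g_t(n)$. Since $|T|<\mathfrak b$, some $g$ eventually dominates every $g_t$. It satisfies (2).

In case (iii), write $f_t=x_t^*-r_t$. By (F5), after passing to a subsequence in $k$ for each $n$, there are integers $h(n)$, independent of $t$, such that
$$S_t(n):=\{k:|x_t^*(x_{n,k})|\ge1+\|x_t^*\|\}$$
has at most $h(n)$ elements. The function $g$ given by Lemma 2.1 satisfies (2).

Conversely, assume (L) and $R=\{0\}$. A non-empty set $B=F(\mu)\cap[f\le r]$ is a closed convex subset of a sublevel set of $L_\lambda$. It is therefore weakly locally compact, and $B_\infty=\{0\}$. We recall why such a set is weakly compact. Translate so that $0\in B$, and let $V$ be a closed convex weak neighborhood of $0$ with $B\cap V$ weakly compact. Denote by $\operatorname{bd}V$ its weak boundary. The weakly compact sets $n^{-1}B\cap\operatorname{bd}V$ decrease, and their intersection is $B_\infty\cap\operatorname{bd}V=\emptyset$. So one of them is empty, which gives $B\subset n(B\cap V)$. This proves (K).

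The last assertion follows from [9, Theorem 4.7 and Lemma 4.12], recalled in Section 1. □

**Remark 4.4.** If $X$ is reflexive, a real-valued weakly sequentially continuous function is automatically bounded on bounded sets. Moreover, (K) then only asks that the sets $F(\mu)\cap[f\le r]$ be bounded. In this setting Theorems 3.2 and 4.3 are direct infinite-dimensional versions of the Clark–Duffin theorem.

## 5. Necessary and sufficient conditions on the index set

All but one of the examples below rely on the following observation.

**Lemma 5.1.** *Let $f=c^*\in X^*$. Assume that $F(0)$ is a cone containing $0$ and that*

(a) *$F(\mu)$ is weakly compact for every $\mu\in\mathbb R^T$;*

(b) *for each non-empty finite $J\subset T$ there is $v$ with $c^*(v)<0$ and $\mathbb R_+v\subset C\cap M\cap\bigcap_{t\in J}[f_t\le0]$.*

*Then (A) and (K) hold, $\min(P)=0$, and $\sup(D_0)=-\infty$.*

*Proof.* Condition (a) gives (A) and (K), and forces $F(0)=\{0\}$. If $\lambda$ is supported in $J$, then $sv\in M$ and $L_\lambda(sv)\le s\,c^*(v)\to-\infty$ as $s\to+\infty$. □

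In the first two examples, $X$ is an arbitrary infinite-dimensional Banach space. It contains a normalized basic sequence $(e_j)$, whose closed linear span we denote by $Y$. We extend the coefficient functionals to a bounded sequence $(e_j^*)$ in $X^*$.

**Example 5.2 (countably many lsc constraints).** Let $C=Y$, let $f=-\sum_j2^{-j}e_j^*$, and let $f_j$ be the indicator function of $\ker e_j^*$, $j\in\mathbb N$. Every $F(\mu)$ is contained in $\{0\}$, so (A) and (K) hold and $\min(P)=0$. If $\lambda_j=0$, then $L_\lambda$ is unbounded below on $\mathbb R_+e_j$. Hence $\sup(D)=-\infty$. So $(D_0)$ cannot be replaced by $(D)$ in Theorem 3.2(i).

**Example 5.3 ($\aleph_1$ lsc constraints).** Relabel the basic sequence as $(e_{n,k})$, with $n\ge1$ and $k\ge0$. Let $C$ be the set of $x\in Y$ such that, for each $n$, there is a finite positive Borel measure $\nu_n^x$ on $[0,1]$ with
$$e_{n,k}^*(x)=2^{-k}\int_0^1s^k\,d\nu_n^x(s),\qquad k\ge0 .$$
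Polynomials are dense in $C[0,1]$, so these measures are unique. Hence $C$ is a convex cone, and $x\mapsto\nu_n^x$ is additive and positively homogeneous.

Suppose that $x_j\in C$ and $x_j\to x$. The masses and all the moments of $\nu_n^{x_j}$ converge, so these measures converge weak\* to a positive measure. Therefore $C$ is closed, and $x\mapsto\nu_n^x$ is norm-to-weak\* continuous on $C$.

Take $T\subset[0,1]$ with $|T|=\aleph_1$. Put $c^*:=-\sum_n2^{-n}e_{n,0}^*$ and
$$f_t(x):=\sup_{n\ge1}\,2^n\Big(\nu_n^x([0,1])-n\,\nu_n^x(\{t\})\Big)^+\quad\text{for }x\in C,$$
with $f_t=+\infty$ outside $C$. The map $\nu\mapsto\nu(\{t\})$ is weak\* upper semicontinuous on positive measures. So $f_t$ is an lsc sublinear function with $f_t(0)=0$.

To check (a) of Lemma 5.1, let $(x_j)$ be a sequence in $F(\mu)$. The countably many measures $\nu_n^{x_j}$ have only countably many atoms altogether. Choose $t\in T$ that is not one of them. Then $2^n\nu_n^{x_j}([0,1])\le\mu_t$ for all $n$ and $j$, so the sequence lies in
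$$\{y\in Y:|e_{n,k}^*(y)|\le2^{-n-k}\mu_t\text{ for all }n,k\}.$$
This set is norm compact. Since $F(\mu)$ is closed, it is norm compact too.

To check (b), let $J\subset T$ have $n$ elements, and put
$$\nu:=\sum_{t\in J}\delta_t,\qquad v:=\sum_{k\ge0}2^{-k}\Big(\int_0^1 s^k\,d\nu(s)\Big)e_{n,k}.$$
Then $v\in C$, $\nu_n^v=\nu$, and $\nu_m^v=0$ for $m\ne n$. Hence $f_t(v)=0$ for $t\in J$, while $f_t(v)=n2^n<+\infty$ for $t\notin J$. Finally, $c^*(v)=-n2^{-n}<0$.

**Example 5.4 ($\mathfrak p$ continuous constraints on $c_0$).** Let $\mathcal A$ be a family as in the definition of $\mathfrak p$, of size $\mathfrak p$. We may add the cofinite sets to it. Take $X=C=c_0$, $T=\mathcal A\times\mathbb N$, $c^*(x)=-\sum_k2^{-k}x_k$, and
$$f_{A,m}(x):=\sum_{k\notin A}(mx_k)^{2k}.$$
As in Example 3.3, these functions are real-valued, continuous and convex.

Suppose that $F(\mu)\ne\emptyset$, and put $\rho_k:=\sup_{F(\mu)}|x_k|$. The constraints with $A=\mathbb N\setminus\{k\}$ show that $\rho_k$ is finite. Assume that $I:=\{k:\rho_k>\varepsilon\}$ is infinite for some $\varepsilon>0$. Choose $A\in\mathcal A$ with $I\setminus A$ infinite, and choose $m\ge2/\varepsilon$. Then $\mu_{A,m}\ge4^k$ for every $k\in I\setminus A$, which is absurd. Hence $\rho_k\to0$, and $F(\mu)$ is norm compact.

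For (b), take the $k$-th unit vector, where $k$ belongs to the finitely many sets $A$ involved in $J$.

**Example 5.5 ($\mathfrak b$ compact quadratic constraints on $\ell_2$).** Let $T$ be a base of size $\mathfrak b$, containing the cofinite sets, of the filter in (F2). Take $X=C=\ell_2$, $c^*(x)=-\sum_k2^{-k}x_k$, and
$$f_A(x):=\sum_{k\notin A}\frac{x_k^2}{1+|A\cap[1,k]|},\qquad A\in T.$$
Each $A$ is infinite, so the weights tend to $0$ and $f_A$ is weakly sequentially continuous.

As before, every coordinate is bounded on $F(\mu)$. Suppose that $F(\mu)$ is unbounded. Then every tail $\sum_{k\ge m}x_k^2$ is unbounded on it. We can therefore choose $1=m_1<m_2<\cdots$ and points $x^n\in F(\mu)$ with
$$\sum_{m_n\le k<m_{n+1}}(x_k^n)^2\ge n\,m_n .$$
Some $A\in T$ is disjoint from infinitely many of the intervals $[m_n,m_{n+1}[$. On such an interval the weights of $f_A$ are at least $1/m_n$. Thus $\mu_A\ge f_A(x^n)\ge n$ for infinitely many $n$, a contradiction. This proves (a), and (b) follows as in Example 5.4.

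**Example 5.6 ($\operatorname{non}(\mathcal M)$ linear constraints on $\ell_2$).** Let $X=C=\ell_2$, and let $Z_0\subset X^*$ be a non-meager set of size $\operatorname{non}(\mathcal M)$. Using a Hamel basis, write $X^*$ as the union of an increasing sequence of proper linear subspaces. For one of them, say $V$, the set $Z:=Z_0\cap V$ is non-meager. Take $T=Z\cup(-Z)$, $f_t=t$ and $c^*\notin V$.

If $F(\mu)\neq\emptyset$, the function $p(x^*):=\sup_{F(\mu)}|x^*|$ is finite on $Z$. So one of the closed absolutely convex sets $[p\le m]$ is non-meager, and it is then a neighborhood of $0$. Hence $F(\mu)$ is bounded, which gives (a). Condition (b) holds because $c^*$ is not a linear combination of elements of $T$.

We can now state the main result. A class of programs has the *attainment property* for a given dual if $\min(P)$ equals the value of that dual for every program in the class that satisfies (A).

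**Theorem 5.7.** *Fix a non-empty set $T$, and consider programs indexed by $T$.*

(i) *Let $X$ be an infinite-dimensional Banach space. The class of all programs on $X$ has the attainment property for $(D)$ if and only if $T$ is finite. It has the attainment property for $(D_0)$ if and only if $T$ is countable.*

(ii) *The class of programs on separable Banach spaces with real-valued continuous constraints has the attainment property for $(D)$ if and only if $|T|<\mathfrak p$.*

(iii) *The class of programs on reflexive Banach spaces with real-valued weakly sequentially continuous constraints has the attainment property for $(D)$ if and only if $|T|<\mathfrak b$.*

(iv) *The class of programs with continuous affine constraints on Banach spaces with the weak Banach–Saks property has the attainment property for $(D)$ if and only if $|T|<\operatorname{non}(\mathcal M)$.*

*These equivalences remain true if (A) is replaced by (K). They also remain true if one allows only $X=c_0$ in (ii), and only $X=\ell_2$ in (iii) and (iv). Whenever the property fails, it fails for a program with a linear objective, primal value $0$ and dual value $-\infty$.*

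*Proof.* Sufficiency follows from Lemma 2.2, Theorems 3.2 and 4.3, and Remark 4.4, since $(D)$ and $(D_0)$ coincide for real-valued constraints.

Necessity follows from Example 5.2 and from Lemma 5.1 applied to Examples 5.3–5.6. In these four examples, $F(0)$ is a cone containing $0$. If $T$ is larger than the index set of the example, we add constraints $f_t\equiv0$. All the examples satisfy both (A) and (K). □

**Corollary 5.8.** *For $|T|=\aleph_1$, the attainment property of each of the classes in Theorem 5.7(ii)–(iv) is independent of ZFC, provided that ZFC is consistent.*

*Proof.* Under the continuum hypothesis the three cardinals equal $\aleph_1$. Under Martin's axiom with $2^{\aleph_0}>\aleph_1$, they all exceed $\aleph_1$. □

**Remark 5.9.** In a separable Banach space, every system of lsc constraints has a countable subsystem with the same feasible set, a reduction used for instance in [10]. Examples 5.3–5.6 and Theorem 3.2(i) show that it may be impossible to preserve (K) in this reduction. The gaps can also be made finite. Replacing $c^*$ by $\max\{c^*,-1\}$ in Lemma 5.1 gives $\min(P)=0$ and $\sup(D_0)=-1$.

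**Remark 5.10.** Without separability, Theorem 3.2(ii) already fails for $\aleph_1$ constraints. Let $X=C=\ell_1(\omega_1)$ and $c^*(x)=-\sum_\alpha x_\alpha$. For each $\beta<\omega_1$, fix an injection $\pi_\beta:\beta\to\mathbb N$, and put
$$q_{\beta,k}(x):=\sum_{\alpha<\beta,\ \pi_\beta(\alpha)\ge k}|x_\alpha|,\qquad f_{\beta,m}:=\sum_{k\ge1}(m\,q_{\beta,k})^k,\qquad m\in\mathbb N .$$
The series converge locally uniformly, so the $f_{\beta,m}$ are continuous and convex.

A sequence in $F(\mu)$ is supported in some $\beta$, and on it $q_{\beta,k}\le\mu_{\beta,m}^{1/k}/m$ for all $k$ and $m$. It is therefore bounded with uniformly small tails, and hence relatively norm compact. This gives (a) of Lemma 5.1. For (b), take a unit vector whose index exceeds the finitely many $\beta$ involved.

**Remark 5.11.** Two finer questions are not settled here. For arbitrary continuous convex constraints on $\ell_2$, Theorem 5.7 places the exact bound between $\mathfrak p$ and $\mathfrak b$. For continuous affine constraints on arbitrary Banach spaces, Theorem 4.3(ii) and Example 5.6 place it between $\mathfrak b$ and $\operatorname{non}(\mathcal M)$. We do not know either value.
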